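\documentclass[conference,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath, amsfonts, amsthm, amssymb, dsfont}

\newtheorem{theorem}{Theorem}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\tP}{\tilde{\mathbb{P}}}
\newcommand{\ml}{\mathrm{ml}}
\newcommand{\mmi}{\mathrm{mmi}}
\newcommand{\mpi}{\mathrm{mpi}}
\newcommand{\Er}{E_{\mathrm{r}}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\begin{document}
\title{Dual-Domain Exponent of Universal Decoding\\ for Finite Output Alphabets of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discrete memoryless channels with a fixed input alphabet and a finite output alphabet that may grow arbitrarily fast with the block length, under constant-composition coding with composition bounded away from zero. We find, in dual form, the exact random coding exponent of the best decoder that does not know how the outputs are labeled, and we attain it with an explicit channel-independent decoder. This exponent approaches the maximum likelihood (ML) exponent at all rates if and only if the information carried by the identity of unseen output symbols vanishes. Maximum mutual information decoding attains the ML exponent when the probability of unseen symbols vanishes. With linearly many outputs, however, it can fail on two codewords with probability tending to one while the new decoder retains the ML exponent. The achievability bound extends to joint source-channel coding.
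\end{abstract}

\section{Introduction}

A decoder has random coding exponent $\Er(R)$ if its error probability, averaged over an ensemble of codes of length $n$ and rate $R$, satisfies
\begin{align}
\bar p_e=\exp\big(-n[\Er(R)+o(1)]\big).
\end{align}

For a fixed discrete memoryless channel (DMC) and constant-composition codes, Goppa's maximum mutual information (MMI) decoder \cite{goppa} attains the exponent of the maximum likelihood (ML) decoder without knowing the channel. Csisz\'ar and K\"orner proved this in the primal domain \cite[Theorem~10.2]{ck}. Moeini and Guill\'en i F\`abregas \cite[Theorem~1]{mg} derived it in the dual domain, where the exponent is a maximum over auxiliary parameters. Both proofs discard a factor that counts joint types, which is sub-exponential only when there are $o(n)$ output symbols. Other universality results cover separable families of channels \cite{fl}, parametric families with general outputs \cite{hayashi}, and families of metrics of sub-exponential complexity \cite{merhav,ef}. They do not evaluate the best exponent when the output alphabet is comparable to $n$ or larger.

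In this work, we remove the restriction on the size of the output alphabet. The input alphabet is fixed, and the composition is bounded away from zero. Theorem~\ref{th-main} gives a dual expression for the exponent of an explicit channel-independent decoder, with an error term that is uniform over all channels and all finite output alphabets. No decoder has a larger exponent on its worst relabeling of the outputs. Above a critical rate, this converse holds for every code of the given composition, up to a vanishing shift in rate. Theorem~\ref{th-crit} gives a necessary and sufficient condition for the new exponent to approach the ML exponent. Theorem~\ref{th-mmi} returns to the MMI decoder. It contains \cite[Theorem~1]{mg} as the case of a fixed channel, and it shows that for every $\beta>0$ the MMI decoder can lose its whole exponent with about $\beta n$ outputs, on a channel where the new decoder loses nothing. Theorem~\ref{th-jscc} extends the achievability bound to joint source-channel coding.

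Our decoder combines two known ideas. The first is Merhav's rule \cite{merhav} of ranking codewords by the probability of an equivalence class. The second is the profile of a sample \cite{osz} and its joint version \cite{acharya10,acharya11}, which take sub-exponentially many values on any alphabet. Together, these ideas explain why the decoder competes with all label-invariant ones. Our contribution is the evaluation of its exponent, the criterion for matching ML, and the separation from MMI. The achievability proof follows the Markov and variational steps of \cite{mg}, and the converse uses a change of measure in the manner of Haroutunian \cite{har}. In classification, the failure of a generalized likelihood ratio test on alphabets of linear size was found by Kelly \emph{et al.} \cite{kelly}.

\section{Notations}

Logarithms are natural, $[z]^+=\max\{z,0\}$, and sequences are in boldface. We write $\hat P_{\bs x}$ and $\hat P_{\bs{xy}}$ for types and joint types, and $\mcl T^n(P)$ for a type class. A type $P$ is a most likely type under $P^n$. Hence, on an alphabet of size $A$ (see \cite[Lemma~2.3]{ck} and its proof),
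\begin{align}
(n+1)^{-A}\le P^n(\mcl T^n(P))=|\mcl T^n(P)|\,e^{-nH(P)}\le 1. \label{eq-type}
\end{align}

Throughout, the input alphabet $\mcl X$ has size $A\ge2$, the block length is $n\ge8$, and the composition $Q$ is an $n$-type with $\min_xQ(x)\ge q>0$. The output alphabet $\mcl Y$ is any finite set. The constants $C$, $C_0$ and those implied by $O(\cdot)$ depend \emph{only on $A$ and $q$}, so $Q$, $\mcl Y$ and the channel may all vary with $n$. We set
\begin{align}
\delta_n=n^{-\frac1{A+1}}\log n,\qquad \phi_r=\sum_xQ(x)r(x)\quad\text{for } r\in\mathbb R^{\mcl X},
\end{align}
and note that $n^{2/3}\log n\le n\delta_n$.

A \emph{column} is a vector $c$ of non-negative integers indexed by $\mcl X$. Its size is $|c|=\sum_xc(x)$, and we write $w^c=\prod_xw(x)^{c(x)}$. The multinomial weights
\begin{align}
\pi(c)=\frac{|c|!}{\prod_xc(x)!}\,Q^c
\end{align}
sum to one over the columns of each size. The number $\kappa_j$ of columns of size $j$ satisfies, for $0<\epsilon\le1$,
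\begin{align}
\kappa_j\le A^j,\qquad \kappa_j\le(j+1)^{A-1}\le\epsilon^{1-A}e^{A\epsilon j}. \label{eq-kappa}
\end{align}
A \emph{table} is a family of columns $\bs c=(c_y)_{y\in\mcl Y}$, and its total is $\sum_y|c_y|$. Its \emph{profile} $\nu$ records, for each $c\neq0$, the number $\nu(c)$ of symbols $y$ with $c_y=c$. We put $\nu_j=\sum_{|c|=j}\nu(c)$ for $j\ge1$. The table of a pair $(\bs x,\bs y)$ is given by $c_y(x)=n\hat P_{\bs{xy}}(x,y)$.

Let $\mcl U$ be the set of positive functions $u$ on columns with $\sum_{|c|=j}\pi(c)u(c)=1$ for every $j\ge0$. They satisfy $u(0)=1$ and $u(c)\le1/\pi(c)\le q^{-|c|}$. Let $\Omega$ be the set of positive functions $w$ on $\mcl X$ with $\sum_xQ(x)w(x)=1$. For $w\in\Omega$, the function $c\mapsto w^c$ belongs to $\mcl U$. The sets $\mcl U_\epsilon$ and $\Omega_\epsilon$ consist of the members that are everywhere at least $\epsilon$. We often use $1-\epsilon\ge e^{-2\epsilon}$ for $0\le\epsilon\le\frac12$.

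\section{Channel Coding}

One of $M\ge2$ equiprobable messages is sent over a DMC $W$, and $R=\frac1n\log M$. In the random coding ensemble, the codewords are independent and uniform on $\mcl T^n(Q)$. We denote the transmitted codeword by $\bs X$, the output by $\bs Y$, and an independent codeword by $\bar{\bs X}$. Let $P_Y$ and $p_y=P_{X|Y}(\cdot|y)$ be the output distribution and the posterior under $Q\times W$, and put
\begin{align}
\lambda_y=nP_Y(y),\qquad \mcl H_K=\{y:\lambda_y>K\},\qquad\text{so that}\quad|\mcl H_K|\le n/K.
\end{align}

The ML exponent has the standard dual and primal forms \cite{ck,smg}
\begin{align}
\Er^{\ml}(R)&=\max_{0\le\rho\le1}\big\{E_0^{\ml}(Q,\rho)-\rho R\big\}=\min_V\big\{D(V\|W|Q)+[I(Q,V)-R]^+\big\},\label{eq-primal}\\
E_0^{\ml}(Q,\rho)&=\sup_r\,-\log\sum_y\Big(\sum_xQ(x)W(y|x)^{\frac1{1+\rho}}e^{r(x)-\phi_r}\Big)^{1+\rho}.
\end{align}
It is shown in the proof of \cite[Theorem~1]{mg}, where $Qw_y$ is called $U(\cdot|y)$, that for $0\le\rho\le1$
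\begin{align}
E_0^{\ml}(Q,\rho)=\sup_{(w_y)\in\Omega^{\mcl Y}}-\sum_xQ(x)\log\zeta(x),\qquad \zeta(x)=\sum_yW(y|x)\,w_y(x)^{-\rho}. \label{eq-ml}
\end{align}
Here $\zeta(x)\ge q$, so $\Er^\ml\le\log(1/q)$. For $\epsilon\le\frac12$, replacing each $w_y$ by $(1-\epsilon)w_y+\epsilon$ lowers the objective by at most $2\epsilon$. In particular, allowing $w_y$ to have zeros does not change the supremum.

The MMI decoder maximizes $I(\hat P_{\bs x\bs y})$ over the codewords. Put $\hat w_y(x)=c_y(x)/(|c_y|Q(x))$, with $\hat w_y\equiv1$ if $c_y=0$. Then
\begin{align}
e^{nI(\hat P_{\bs{xy}})}=\prod_y\hat w_y^{\,c_y}=\prod_y\sup_{w\in\Omega}w^{c_y},\qquad (|c_y|+1)^{-A}\le\pi(c_y)\,\hat w_y^{\,c_y}\le1, \label{eq-mmi}
\end{align}
where the inequalities follow from \eqref{eq-type}. Thus MMI fits a separate posterior to every output symbol, even to one that occurs only once. We instead fit one distribution to all columns of the same size. For any table, define
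\begin{align}
J(\bs c)=\sum_{c\ne0}\nu(c)\log\frac{\nu(c)}{\nu_{|c|}\,\pi(c)}=\sup_{u\in\mcl U}\sum_y\log u(c_y). \label{eq-J}
\end{align}
The second equality follows from the non-negativity of relative entropy. The supremum is approached as $u$ tends to $u_\nu(c)=\nu(c)/(\nu_{|c|}\pi(c))$, where we set $u_\nu(c)=1$ if $c=0$ or $\nu_{|c|}=0$. A table of total $t$ has $J\le t\log(1/q)$. We write $J(\bs x,\bs y)$ for the value at the table of $(\bs x,\bs y)$. The \emph{maximum profile information} (MPI) decoder is
\begin{align}
\hat m=\operatorname*{argmax}_{m\in\{1,\dots,M\}}J(\bs x(m),\bs y).
\end{align}
It uses neither $W$ nor $|\mcl Y|$. Both the MPI and the MMI decoder declare an error in case of a tie.

To state the exponent, let $\bs N=(N_y)$ be a table of independent Poisson entries with $\EE[N_y(x)]=nQ(x)W(y|x)$. For $\rho\ge0$, define
\begin{align}
E_0^{\mpi}(Q,\rho)&=\sup_{r,\ u\in\mcl U}\Big\{\phi_r-\frac1n\sum_y\log\EE\big[e^{r\cdot N_y}u(N_y)^{-\rho}\big]\Big\},\label{eq-E0}\\
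\Er^{\mpi}(R)&=\sup_{0\le\rho\le1}\big\{E_0^{\mpi}(Q,\rho)-\rho R\big\}.
\end{align}
These functions depend on $n$ and $W$. Taking $r=0$, $u\equiv1$, and using $u(c)\le q^{-|c|}$, we get $0\le E_0^\mpi(Q,\rho)\le\rho\log(1/q)$. The function $E_0^\mpi$ is concave in $\rho$, by H\"older's inequality and because a weighted geometric mean of two members of $\mcl U$ is dominated by the corresponding arithmetic mean. Let $R_{\mathrm{cr}}\ge0$ be its right derivative at $\rho=1$.

It is useful to let $u$ depend on $y$. For $\bs u=(u_y)\in\mcl U^{\mcl Y}$, set
\begin{align}
F(\rho,r,\bs u)=n\phi_r-\sum_y\log Z_y,\qquad Z_y=\EE\big[e^{r\cdot N_y}u_y(N_y)^{-\rho}\big].
\end{align}
If $u_y(c)=w_y^c$ for every $y$, the Poisson generating function gives
\begin{align}
\frac1nF(\rho,r,\bs u)=\phi_r+1-\sum_yP_Y(y)\sum_xp_y(x)e^{r(x)}w_y(x)^{-\rho}. \label{eq-product}
\end{align}
This is maximized at $e^{r(x)}=1/\zeta(x)$, where it equals the objective in \eqref{eq-ml}. So the ML exponent uses a different product function for each $y$, whereas \eqref{eq-E0} uses one arbitrary function for all $y$.

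Finally, for a permutation $\sigma$ of $\mcl Y$, let $W_\sigma(y|x)=W(\sigma(y)|x)$. All these \emph{relabelings} have the same $\Er^\ml$ and the same $\Er^\mpi$.

\begin{theorem}\label{th-main}
There is a constant $C=C(A,q)$ such that the following hold for every DMC $W$ with a finite output alphabet.
\begin{enumerate}
\item[(i)] The MPI decoder satisfies
\begin{align}
\bar p_e^{\,\mpi}\le\exp\big(-n[\Er^{\mpi}(R)-C\delta_n]\big).
\end{align}
Moreover, a single codebook meets this bound for all $\mcl Y$ and $W$ simultaneously.
\item[(ii)] For every decoder, even a randomized one designed with knowledge of $W$, there is a relabeling $W_\sigma$ on which
\begin{align}
\bar p_e\ge\exp\big(-n[\Er^{\mpi}(R)+C\delta_n]\big). \label{eq-conv}
\end{align}
\item[(iii)] Let $R\ge R_{\mathrm{cr}}$ be any real number. For every codebook of composition $Q$ and rate at least $R+C\delta_n$, and every decoder, the error probability on some relabeling is at least the right-hand side of \eqref{eq-conv}.
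\end{enumerate}
\end{theorem}

The error probabilities of the MPI and MMI decoders do not depend on $\sigma$. Hence $\Er^\mpi$ is the exact exponent of the MPI decoder, and $\bar p_e^{\,\mpi}\le e^{2Cn\delta_n}\bar p_e^{\,\mmi}$ on every channel.

\begin{proof}
For $L\in\{1,2\}$ and real $R\ge0$, define
\begin{align}
\Lambda_L=\EE\Big[e^{-L[J(\bs X,\bs Y)-nR]^+}\Big],\qquad E_L=\sup_{0\le\rho\le L}\big\{E_0^\mpi(Q,\rho)-\rho R\big\}.
\end{align}
The main task is to show that
\begin{align}
\big|\log\Lambda_L+nE_L\big|\le C_0\,n\delta_n. \label{eq-key}
\end{align}
Steps 1 and 2 are preparatory, Steps 3 and 4 prove \eqref{eq-key}, and Step 5 deduces the theorem.

\step{Step 1: Counting profiles.}
Let $\Gamma_t$ be the number of profiles of total at most $t$, over all output alphabets. For $0<s\le1$, the generating function of profiles and the bound $(1-e^{-z})^{-1}\le1+1/z$ give
\begin{align}
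\log\Gamma_t\le st-\sum_{c\ne0}\log\big(1-e^{-s|c|}\big)=st+\sum_{i\ge1}\frac{(1-e^{-is})^{-A}-1}{i}\le st+\sum_{i\ge1}\frac{(2/s)^A}{i^2}.
\end{align}
Choosing $s=t^{-1/(A+1)}$ shows that $\log\Gamma_n\le\log\Gamma_{2n}=O(n\delta_n)$.

Let $\bs x\in\mcl T^n(Q)$, let $(\bs x,\bs y)$ have profile $\nu$, and let $\mcl B$ be the set of $\bar{\bs x}$ for which $(\bar{\bs x},\bs y)$ also has profile $\nu$. The profile determines the composition, so $\mcl B\subseteq\mcl T^n(Q)$. Consider the distribution $Q^n(\bar{\bs x})\prod_yu_\nu(\bar c_y)$ on $\mcl X^n$, where $(\bar c_y)$ is the table of $(\bar{\bs x},\bs y)$. Under it the columns are independent, and each of the $\nu_j$ columns of size $j$ has law $\nu(\cdot)/\nu_j$. Since a type is most likely under itself, $\nu$ is a most likely profile. Its probability, which is $e^{J(\bs x,\bs y)}Q^n(\mcl B)$, therefore lies in $[1/\Gamma_n,1]$. Writing $\theta(\bs x,\bs y)=\PP[\bar{\bs X}\in\mcl B]$ and using \eqref{eq-type}, we obtain
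\begin{align}
\Gamma_n^{-1}\le e^{J(\bs x,\bs y)}\,\theta(\bs x,\bs y)\le(n+1)^A. \label{eq-theta}
\end{align}
Thus $J$ is close to $-\log\theta$, the metric of \cite{merhav} for these classes. Summing the upper bound over profiles gives
\begin{align}
\EE\big[e^{J(\bar{\bs X},\bs y)}\big]\le(n+1)^A\,\Gamma_n. \label{eq-moment}
\end{align}

\step{Step 2: Merging auxiliary functions.}
Let $0<\epsilon\le\frac12$ and $\mcl H\subseteq\mcl Y$. Suppose that $\bs u\in\mcl U^{\mcl Y}$ has $u_y=u$ for all $y\notin\mcl H$, for some $u\in\mcl U$. We claim that, for all $\rho\ge0$ and $r$,
\begin{align}
nE_0^\mpi(Q,\rho)\ge F(\rho,r,\bs u)-\rho A\Big(n\epsilon+|\mcl H|\log\frac1\epsilon\Big). \label{eq-merge}
\end{align}
Define $u^*\in\mcl U$ by $u^*(c)=(1-\epsilon)u(c)+\epsilon/(\kappa_{|c|}\pi(c))$. The first term, together with $u^*(0)=u(0)=1$, gives $u^*(c)\ge e^{-A\epsilon|c|}u(c)$. The second term, together with $u_y\le1/\pi$ and \eqref{eq-kappa}, gives $u^*(c)\ge\epsilon^Ae^{-A\epsilon|c|}u_y(c)$ for $y\in\mcl H$. Substituting $u^*$ and $r^*(x)=r(x)-\rho A\epsilon$ in \eqref{eq-E0} proves \eqref{eq-merge}.

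\step{Step 3: Upper bound on $\Lambda_L$.}
The table of $(\bs X,\bs Y)$ is distributed as $\bs N$ conditioned on $\sum_yN_y=nQ$. This event has probability at least $(e\sqrt n)^{-A}$ by Stirling's bound, and on it $\prod_ye^{r\cdot N_y}=e^{n\phi_r}$. By \eqref{eq-J}, we have $e^{-\rho J}\le\prod_yu(c_y)^{-\rho}$ for every $u\in\mcl U$. Hence
\begin{align}
\EE\big[e^{-\rho J(\bs X,\bs Y)}\big]\le(e\sqrt n)^A\inf_{r,u}\ e^{-n\phi_r}\prod_y\EE\big[e^{r\cdot N_y}u(N_y)^{-\rho}\big]=(e\sqrt n)^Ae^{-nE_0^\mpi(Q,\rho)}. \label{eq-chernoff}
\end{align}
Since $L[z]^+\ge\rho z$ for $0\le\rho\le L$, it follows that $\Lambda_L\le(e\sqrt n)^Ae^{-nE_L}$.

\step{Step 4: Lower bound on $\Lambda_L$.}
If $R\ge\log(1/q)$, then $\Lambda_L=1\ge e^{-nE_L}$. So assume that $R<\log(1/q)$, and put
\begin{align}
K=n^{1/3},\qquad\epsilon=1/K\le\tfrac12,\qquad\mcl H=\mcl H_K,\qquad |\mcl H|\le n^{2/3}.
\end{align}

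\step{(a) A restricted dual problem.}
Let $\mcl F$ be the set of families $\bs u$ such that $u_y$ equals a common $u\in\mcl U_\epsilon$ for $y\notin\mcl H$, and $u_y(c)=w_y^c$ with $w_y\in\Omega_\epsilon$ for $y\in\mcl H$. Each such family satisfies
\begin{align}
\epsilon^{|c|}\le u_y(c)\le q^{-|c|}. \label{eq-bounds}
\end{align}
The parameter set $\mcl U_\epsilon\times\Omega_\epsilon^{\mcl H}$ is a countable product of polytopes, so it is convex and compact under pointwise convergence. Poisson variables have all exponential moments. By \eqref{eq-bounds} and dominated convergence, $F$ is therefore continuous, and we may differentiate under the expectation in $\rho$, in $r$, and along segments of the parameter set.

We maximize $G=F(\rho,r,\bs u)-n\rho R$ over $\rho\in[\epsilon,L]$, $r\in\mathbb R^{\mcl X}$ and $\bs u\in\mcl F$. The choice $\rho=\epsilon$, $r=0$, $u_y\equiv1$ gives $G=-n\epsilon R$. On the other hand, $u_y(c)^{-\rho}\ge q^{2|c|}$ gives
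\begin{align}
G\le-n\epsilon R+n\sum_xQ(x)\big(r(x)+1-q^2e^{r(x)}\big).
\end{align}
The function $z+1-q^2e^z$ is bounded above and tends to $-\infty$ as $|z|\to\infty$. As $Q(x)\ge q$, the maximum is attained at a point with $\|r\|_\infty=O(1)$. Fix such a maximizer $(\rho,r,\bs u)$. By \eqref{eq-merge},
\begin{align}
G\le nE_L+O(n\delta_n). \label{eq-G}
\end{align}

\step{(b) Optimality conditions.}
Let $\tP$ be the law of $\bs N$ with density $\prod_ye^{r\cdot N_y}u_y(N_y)^{-\rho}/Z_y$ with respect to the Poisson law $\PP$. The columns remain independent under $\tP$. For $y\in\mcl H$, the entries of $N_y$ are independent Poisson variables with means $\tilde\lambda_y(x)=nQ(x)W(y|x)e^{r(x)}w_y(x)^{-\rho}$. Put
\begin{align}
S=\sum_y\log u_y(N_y),\qquad\bar S=\tE[S].
\end{align}
Stationarity in $r$ gives
\begin{align}
\sum_y\tE[N_y]=nQ. \label{eq-mean}
\end{align}
It follows that $D(\tP\|\PP)=F-\rho\bar S$, that is, $G=D(\tP\|\PP)+\rho(\bar S-nR)$.

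Next, $\partial G/\partial\rho=\bar S-nR$. So $\rho=L$ if $\bar S>nR$, and $\rho=\epsilon$ if $\bar S<nR$. In the latter case $nR-\bar S\le n\log(K/q)$, by \eqref{eq-bounds} and \eqref{eq-mean}. In all cases, using \eqref{eq-G},
\begin{align}
D(\tP\|\PP)+L[\bar S-nR]^+\le G+n\epsilon\log(K/q)\le nE_L+O(n\delta_n). \label{eq-cost}
\end{align}

Now let $\bs u'\in\mcl F$ have parameters $u'$ and $(w'_y)$. The one-sided derivative of $G$ is non-positive when $u$ moves towards $u'$, and also when a single $w_y$ moves towards $w_y'$. Since $\rho>0$, this means that
\begin{align}
\sum_{y\notin\mcl H}\Big(\tE\Big[\frac{u'(N_y)}{u(N_y)}\Big]-1\Big)\le0,\qquad \sum_x\tilde\lambda_y(x)\Big(\frac{w'_y(x)}{w_y(x)}-1\Big)\le0\quad(y\in\mcl H).
\end{align}
The first sum is at least $\sum_{y\notin\mcl H}\log\tE[u'(N_y)/u(N_y)]$, and the second equals $\log\tE[u'_y(N_y)/u_y(N_y)]$. Writing $S'=\sum_y\log u'_y(N_y)$, we conclude by independence that
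\begin{align}
\tE\big[e^{S'-S}\big]\le1\qquad\text{for every }\bs u'\in\mcl F. \label{eq-opt}
\end{align}

\step{(c) Second moments.}
Let $b=e^{\|r\|_\infty}=O(1)$ and $y\notin\mcl H$. We have $Z_y\ge\PP[N_y=0]=e^{-\lambda_y}$ and $u^{-\rho}\le K^2$. Hence $\tP[|N_y|=j]\le K^2(b\lambda_y)^j/j!$. Put $K'=e^2bK+2\log K$. For $j>K'$ we have $j^2\le e^{2j-K'}$, so
\begin{align}
\tE\big[|N_y|^2\,\mathds 1\{|N_y|>K'\}\big]\le K^2e^{-K'}\big(e^{e^2b\lambda_y}-1\big)\le e^2b\lambda_y,
\end{align}
where we used $e^z-1\le ze^z$ and $\lambda_y\le K$. With \eqref{eq-mean}, this gives $\sum_{y\notin\mcl H}\tE[|N_y|^2]\le K'n+e^2bn=O(n^{4/3})$.

The entries of the columns in $\mcl H$ are independent Poisson variables whose means sum to at most $n$, and $S$ is linear in them. Moreover, $|\log u_y(c)|\le|c|\log(K/q)$ for all $y$. Let $d=\|\sum_yN_y-nQ\|_1$. Adding the variances of the columns and using \eqref{eq-mean}, we find
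\begin{align}
\tE[d^2]=O(n^{4/3}),\qquad\tE\big[(S-\bar S)^2\big]=O(n^{4/3}\log^2n). \label{eq-var}
\end{align}

\step{(d) Comparing $J$ with $S$.}
Consider a table $\bs c$ of total at most $2n$, and let $\nu$ be the profile of its columns outside $\mcl H$. Associate with it the family $\bs u'\in\mcl F$ with parameters $u'=(1-\epsilon)u_\nu+\epsilon$ and $w_y'=(1-\epsilon)\hat w_y+\epsilon$. By \eqref{eq-J}, the bound $u\le1/\pi$ on $\mcl U$, and the inequalities in \eqref{eq-mmi},
\begin{align}
J(\bs c)\le\sum_{y\notin\mcl H}\log u_\nu(c_y)-\sum_{y\in\mcl H}\log\pi(c_y)\le\sum_y\log u'_y(c_y)+4n\epsilon+A|\mcl H|\log(2n+1).
\end{align}
The families obtained in this way form a deterministic set $\mcl F_0$ of size at most $\Gamma_{2n}(2n+1)^{A|\mcl H|}=e^{O(n\delta_n)}$. By Jensen's inequality and \eqref{eq-opt},
\begin{align}
\tE\Big[\max_{\bs u'\in\mcl F_0}[S'-S]^+\Big]\le\log\Big(1+\sum_{\bs u'\in\mcl F_0}\tE\big[e^{S'-S}\big]\Big)=O(n\delta_n).
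\end{align}
If the total of $\bs N$ exceeds $2n$, then it is at most $2d$, and so $J(\bs N)-S\le2d\log(K/q)$. Combining the two cases with \eqref{eq-var} yields
\begin{align}
\tE\big[[J(\bs N)-S]^+\big]=O(n\delta_n). \label{eq-JS}
\end{align}

\step{(e) Restoring the composition.}
View row $x$ of $\bs N$ as the histogram of a collection of output samples. Bring their number to exactly $nQ(x)$, either by deleting uniformly chosen samples or by adding independent samples from $W(\cdot|x)$. Call the resulting table $\bs N^\circ$. We use this same randomized rule under $\PP$ and $\tP$. Under $\PP$, the table $\bs N^\circ$ is distributed as the table of $(\bs X,\bs Y)$.

The rule makes $d$ unit changes, and every intermediate table has total at most $n+d$. Write
\begin{align}
J(\bs c)=\sum_{c\ne0}\nu(c)\log\nu(c)-\sum_{j\ge1}\nu_j\log\nu_j-\sum_y\log\pi(c_y).
\end{align}
Adding a sample to a column $c$ changes at most two values of $\nu(\cdot)$ and at most two of the $\nu_j$, each by one. It multiplies $\pi(c)$ by a factor in $[q,|c|+1]$. So each unit change moves $J$ by $O(\log(n+d))$. Since $d\log(n+d)\le d\log n+d^2/n$, \eqref{eq-var} gives $\tE\big[|J(\bs N^\circ)-J(\bs N)|\big]=O(n\delta_n)$. Together with \eqref{eq-var} and \eqref{eq-JS}, this implies
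\begin{align}
\tE\big[[J(\bs N^\circ)-nR]^+\big]\le[\bar S-nR]^++O(n\delta_n).
\end{align}
Changing the measure and applying Jensen's inequality and \eqref{eq-cost}, we arrive at
\begin{align}
\log\Lambda_L\ge-D(\tP\|\PP)-L\,\tE\big[[J(\bs N^\circ)-nR]^+\big]\ge-nE_L-O(n\delta_n).
\end{align}
This completes the proof of \eqref{eq-key}.

\step{Step 5: The coding statements.}
For (i), the truncated union bound, Markov's inequality and \eqref{eq-moment} give
\begin{align}
\bar p_e^{\,\mpi}\le\EE\Big[\min\big\{1,\,M(n+1)^A\Gamma_n\,e^{-J(\bs X,\bs Y)}\big\}\Big]\le(n+1)^A\,\Gamma_n\,\Lambda_1,
\end{align}
and \eqref{eq-key} gives the bound. To find a single codebook, let $\psi$ be the partition of $\{1,\dots,n\}$ into sets of positions with equal outputs. The MPI decoder sees $\bs y$ only through $\psi$. The probability of $\psi$ given $\bs x$ is a sum over the assignments of distinct output symbols to its blocks, and is thus a function $g_W(\nu)$ of the profile alone. The error probability of a codebook $\mcl C$ is therefore $\sum_\nu g_W(\nu)a_\nu(\mcl C)$, with coefficients $a_\nu(\mcl C)\ge0$ that depend on neither $W$ nor $\mcl Y$. Omit the coefficients that vanish identically. The ensemble mean of $\sum_\nu a_\nu/\EE[a_\nu]$ is at most $\Gamma_n$, so some codebook has $a_\nu(\mcl C)\le\Gamma_n\EE[a_\nu]$ for all $\nu$. Its error probability is at most $\Gamma_n\bar p_e^{\,\mpi}$ on every channel.

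For (ii), consider the averaged channel $\bar W(\bs y|\bs x)=\frac1{|\mcl Y|!}\sum_\sigma W^n_\sigma(\bs y|\bs x)$. Tables with the same profile differ by a permutation of $\mcl Y$, so $\bar W(\bs y|\bs x)$ depends only on the profile. The worst error probability over $\sigma$ is at least the error probability on $\bar W$. The latter is minimized by ML decoding for $\bar W$ with uniform tie-breaking. That decoder errs with probability at least $\frac12$ whenever another codeword has the same profile with $\bs Y$ as $\bs X$ does. Using $1-(1-\theta)^{M-1}\ge\frac14\min\{1,M\theta\}$ and \eqref{eq-theta}, we get
\begin{align}
\max_\sigma\bar p_e\ge\frac18\,\EE\big[\min\{1,M\theta(\bs X,\bs Y)\}\big]\ge\frac{\Lambda_1}{8\Gamma_n},
\end{align}
and \eqref{eq-key} gives \eqref{eq-conv}.

For (iii), concavity and $R\ge R_{\mathrm{cr}}$ imply $E_2=E_1$. Let $\tau=2C_0n\delta_n+\log2$ and $\alpha=\PP[J(\bs X,\bs Y)\le nR+\tau]$. Since $\Lambda_2\le\alpha+e^{-\tau}\Lambda_1$, \eqref{eq-key} gives
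\begin{align}
\alpha\ge\tfrac12\,e^{-nE_1-C_0n\delta_n}.
\end{align}
The function $T(\bs x,\bs y)=\bar W(\bs y|\bs x)\mathds 1\{J(\bs x,\bs y)\le nR+\tau\}$ depends only on the profile, and $\sum_{\bs y}T(\bs x,\bs y)=\alpha$ for every $\bs x\in\mcl T^n(Q)$. If $C$ is large enough, a codebook of rate at least $R+C\delta_n$ has $M\ge2\Gamma_ne^{nR+\tau}$ codewords. By \eqref{eq-theta}, we then have $\theta\ge2/M$ wherever $T>0$. Hence
\begin{align}
\EE[T(\bar{\bs X},\bs y)]\ge\theta(\bs x,\bs y)\,T(\bs x,\bs y)\ge\frac2M\,T(\bs x,\bs y)\qquad\text{for all }\bs x\in\mcl T^n(Q).
\end{align}
On $\bar W$, the probability that decoding is correct and $J\le nR+\tau$ is thus at most $\frac1M\sum_{\bs y}\max_{m}T(\bs x(m),\bs y)\le\alpha/2$. So the error probability is at least $\alpha/2$ on $\bar W$, and therefore on some $W_\sigma$.
\end{proof}

We next determine when universality costs nothing in the exponent. Define
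\begin{align}
\mu(Q,W)=\sum_yP_Y(y)e^{-\lambda_y},\qquad\Delta(Q,W)=\min_{p}\sum_yP_Y(y)e^{-\lambda_y}D(p_y\|p),
\end{align}
where $p$ ranges over distributions on $\mcl X$. Here $\mu$ is the expected missing mass: the probability that a new output does not occur in a sample of Poisson size with mean $n$. The quantity $\Delta$ is $\mu$ times the mutual information between the new input and output, conditioned on this event. Taking $p$ uniform and using $ze^{-z}\le1/e$ gives
\begin{align}
\Delta\le\mu\log A,\qquad\mu\le\frac{|\mcl Y|}{en}. \label{eq-chain}
\end{align}
Let $\eta(z)=\log\log(1/z)/\log(1/z)$ for $0<z\le e^{-4}$, with $\eta(0)=0$ and $\eta(z)=1$ for $z>e^{-4}$.

\begin{theorem}\label{th-crit}
For every DMC $W$, we have $\Er^\mpi(R)\le\Er^\ml(R)$ for all $R\ge0$, and
\begin{align}
\frac{q\Delta^2}{32}\le\sup_{R\ge0}\big\{\Er^\ml(R)-\Er^\mpi(R)\big\}\le\sup_{0\le\rho\le1}\big\{E_0^\ml(Q,\rho)-E_0^\mpi(Q,\rho)\big\}\le C\eta(\Delta). \label{eq-crit}
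\end{align}
Consequently, for fixed $A$ and $q$, a sequence $(Q_n,W_n)$ admits decoders with $\bar p_e\le\exp(-n[\Er^\ml(R)-o(1)])$, uniformly over all $M\ge2$ and all relabelings, if and only if $\Delta(Q_n,W_n)\to0$. In that case the MPI decoder has this property.
\end{theorem}

\begin{proof}
Let $V$ be a channel with $D(V\|W|Q)<\infty$. Let $\EE_V$, $\lambda_y^V$ and $p_y^V$ refer to the Poisson table built from $V$. The relative entropy between the two Poisson tables is $nD(V\|W|Q)$, and $\sum_y\EE_V[r\cdot N_y]=n\phi_r$. By a change of measure and Jensen's inequality, the objective in \eqref{eq-E0} is at most
\begin{align}
D(V\|W|Q)+\frac\rho n\sum_y\EE_V[\log u(N_y)].
\end{align}
Given $|N_y|=j$, the column $N_y$ has law $\pi(c)(p_y^V/Q)^c$, and $\pi u$ is another distribution on the columns of size $j$. Dropping the relative entropies between these two laws for all $j\ne1$, we obtain
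\begin{align}
nI(Q,V)-\sum_y\EE_V[\log u(N_y)]=\sum_y\EE_V\Big[\log\frac{(p^V_y/Q)^{N_y}}{u(N_y)}\Big]\ge\sum_y\lambda_y^Ve^{-\lambda_y^V}D(p_y^V\|p),
\end{align}
where $p$ is the restriction of $\pi u$ to columns of size one. Therefore,
\begin{align}
E_0^\mpi(Q,\rho)\le D(V\|W|Q)+\rho\big[I(Q,V)-\Delta(Q,V)\big]. \label{eq-weak}
\end{align}
With \eqref{eq-primal}, this proves $\Er^\mpi\le\Er^\ml$.

For the first inequality in \eqref{eq-crit}, let $R_0=I(Q,W)-\Delta$. The choice $p=Q$ shows that $R_0\ge0$, and \eqref{eq-weak} with $V=W$ gives $\Er^\mpi(R_0)=0$. Let $\imath=\log(p_Y(X)/Q(X))$ with $(X,Y)\sim Q\times W$. Then $\EE[e^{|\imath|}]\le\EE[e^{\imath}]+\EE[e^{-\imath}]\le2/q$. For $0\le\rho\le\frac12$, Taylor's theorem and $z^2\le8e^{|z|/2}$ give $e^{-\rho\imath}\le1-\rho\imath+4\rho^2e^{|\imath|}$. Choosing $w_y=p_y/Q$ in \eqref{eq-ml} and using $-\log z\ge1-z$, we get
\begin{align}
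E_0^\ml(Q,\rho)\ge1-\EE[e^{-\rho\imath}]\ge\rho I(Q,W)-8\rho^2/q.
\end{align}
The choice $\rho=q\Delta/16\le\frac12$ yields $\Er^\ml(R_0)\ge q\Delta^2/32$.

The second inequality in \eqref{eq-crit} is immediate. The third is trivial if $\Delta>e^{-4}$, since $E_0^\ml\le\log(1/q)$. Otherwise, take any $K\ge2$ with $\Delta\le e^{-2K}$, and put $\epsilon=1/K$. At a cost of $2\epsilon$, we may restrict \eqref{eq-ml} to $w_y\in\Omega_\epsilon$. Fix such a family, and set $e^{r(x)}=1/\zeta(x)\le1/q$ in \eqref{eq-product}. For $w\in\Omega_\epsilon$, the function $f(p,w)=\sum_xp(x)e^{r(x)}w(x)^{-\rho}$ is $(K/q)$-Lipschitz in $p$ for the $\ell_1$ norm. Let $p^*$ attain the minimum in $\Delta$, and let $w^*$ minimize $f(p^*,\cdot)$ over $\Omega_\epsilon$. Then
\begin{align}
f(p_y,w^*)\le f(p_y,w_y)+\frac{2K}q\|p_y-p^*\|_1.
\end{align}
Replace $w_y$ by $w^*$ for all $y\notin\mcl H_K$. By the Cauchy--Schwarz and Pinsker inequalities, this lowers \eqref{eq-product} by at most
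\begin{align}
\frac{2K}q\sum_{y\notin\mcl H_K}P_Y(y)\|p_y-p^*\|_1\le\frac{2K}q\sqrt{2e^K\Delta}=O\big(Ke^{-K/2}\big).
\end{align}
Now \eqref{eq-merge} applies, at a further cost of at most $A(1+\log K)/K$. Thus $E_0^\ml-E_0^\mpi=O(K^{-1}\log K)$. Take $K=\frac12\log(1/\Delta)$, or let $K\to\infty$ if $\Delta=0$.

If $\Delta(Q_n,W_n)\to0$, the MPI decoder has the stated property by Theorem~\ref{th-main}(i). If not, apply Theorem~\ref{th-main}(ii) with $M=\lfloor e^{nR_0}\rfloor+1$. This rate is within $(\log2)/n$ of $R_0$, and both exponents are $1$-Lipschitz in $R$. So every decoder loses at least $q\Delta^2/32-o(1)$ on some relabeling.
\end{proof}

By \eqref{eq-chain}, the criterion holds whenever $|\mcl Y|=o(n)$. It can fail with $\beta n$ outputs for any $\beta>0$. Let $Q$ be uniform on two inputs, and let each input be mapped uniformly to its own set of $\beta n/2$ outputs. Then $E_0^\ml(Q,\rho)=\rho\log2$ and $\Delta=e^{-1/\beta}\log2$, while
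\begin{align}
E_0^\mpi(Q,\rho)=\sup_{r\in\mathbb R}\Big\{r+1-\beta\log\Big(1+2^\rho\big(e^{2^{-\rho}e^r/\beta}-1\big)\Big)\Big\}.
\end{align}
Indeed, only the columns $(j,0)$ and $(0,j)$ occur, and $u(j,0)\,u(0,j)\le4^{j-1}$ for $j\ge1$. By the Cauchy--Schwarz inequality, the supremum in \eqref{eq-E0} is approached with $r$ constant and $u(j,0)=u(0,j)\to2^{j-1}$.

For the MMI decoder, the stronger condition $\mu\to0$ is sufficient, but $\Delta\to0$ is not.

\begin{theorem}\label{th-mmi}
\emph{(i)} For every DMC $W$,
\begin{align}
\bar p_e^{\,\mmi}\le(n+1)^A\exp\big(-n[\Er^\ml(R)-C\eta(\mu)]\big). \label{eq-mmibound}
\end{align}
\emph{(ii)} Fix $0<\beta\le1$. Let $\mcl X=\{0,1\}$ and $Q=(\frac13,\frac23)$, with $n$ a multiple of $3$. Let $\mcl Y=\{0,1,\dots,B\}$ with $B=\lceil\beta n\rceil$, and
\begin{align}
W(0|0)=1,\qquad W(0|1)=1-\frac\beta4,\qquad W(y|1)=\frac\beta{4B}\quad(1\le y\le B).
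\end{align}
Then $\bar p_e^{\,\mmi}\to1$ as $n\to\infty$, uniformly over $M\ge2$, whereas $\bar p_e^{\,\mpi}\le\exp(-n[\Er^\ml(R)-C\delta_n])$. Here the function $\Er^\ml$ does not depend on $n$, and it is positive on the non-empty interval $0\le R<I(Q,W)$.
\end{theorem}

For a fixed channel, $\mu$ decays exponentially in $n$, so \eqref{eq-mmibound} gives \cite[Theorem~1]{mg} with a polynomial prefactor.

\begin{proof}
(i) The bound is trivial if $\mu>e^{-4}$. Otherwise, put $K=\frac12\log(1/\mu)\ge2$ and $\epsilon=1/K$. By \eqref{eq-type} and \eqref{eq-mmi},
\begin{align}
\EE\big[e^{nI(\hat P_{\bar{\bs X}\bs y})}\big]\le(n+1)^A\prod_y\kappa_{|c_y|},
\end{align}
where $|c_y|$ is the number of occurrences of $y$ in $\bs y$. Fix $\rho\in[0,1]$ and $(w_y)\in\Omega^{\mcl Y}$. By \eqref{eq-mmi}, we also have $e^{nI(\hat P_{\bs{xy}})}\ge\prod_{y\in\mcl H_K}w_y^{c_y}$. Apply the truncated union bound, Markov's inequality and $\min\{1,z\}\le z^\rho$. Then use the second bound in \eqref{eq-kappa} on $\mcl H_K$ and the first bound on its complement. This gives
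\begin{align}
\bar p_e^{\,\mmi}&\le(n+1)^AM^\rho\,e^{nA(1+\log K)/K}\ \EE\Big[\prod_{y\in\mcl H_K}w_y^{-\rho c_y}\prod_{y\notin\mcl H_K}A^{|c_y|}\Big]\\
&\le(n+1)^AM^\rho\,e^{nA(1+\log K)/K}\prod_x\big[\zeta(x)+A\,W(\mcl Y\setminus\mcl H_K|x)\big]^{nQ(x)},
\end{align}
since the expectation factors over the channel uses. We have $\zeta(x)\ge q$ and $P_Y(\mcl Y\setminus\mcl H_K)\le e^K\mu=e^{-K}$. The last product is therefore at most $\exp(nAe^{-K}/q)\prod_x\zeta(x)^{nQ(x)}$. Optimizing over $(w_y)$ and $\rho$ by means of \eqref{eq-ml} proves \eqref{eq-mmibound}.

(ii) By convexity, replacing $w_1,\dots,w_B$ by their average does not lower the objective in \eqref{eq-ml}. So $E_0^\ml$ equals that of the fixed Z-channel obtained by merging the non-zero outputs. Moreover, \eqref{eq-product} and \eqref{eq-merge}, with $\mcl H=\{0\}$ and $\epsilon=1/n$, give $E_0^\mpi\ge E_0^\ml-2(1+\log n)/n$ for $0\le\rho\le1$. The bound for MPI follows from Theorem~\ref{th-main}(i).

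The MMI decoder minimizes the empirical conditional entropy $\frac1n\sum_y|c_y|H(c_y/|c_y|)$. Let $h$ be the binary entropy function, and let $\gamma=\beta/6$ be the probability of a non-zero output. Below, $o(1)$ denotes convergence to zero in probability. For the transmitted codeword, the symbol $y=0$ alone contributes
\begin{align}
(1-\gamma)\,h\Big(\frac1{3(1-\gamma)}\Big)+o(1)\ge(1-\gamma)\,h\Big(\frac13\Big)+\frac\gamma3\log(2-3\gamma)+o(1),
\end{align}
by the law of large numbers and the concavity of $h$. For an independent codeword, the symbol $y=0$ contributes $(1-\gamma)h(\frac13)+o(1)$, and symbols that occur once contribute nothing.

The expected number of positions carrying a repeated non-zero symbol is at most $(n\gamma)^2/B\le n\gamma/6$. Changing one output changes this number by at most two, so by the bounded differences inequality it is at most $n(\gamma/6+o(1))$. The conditional entropy of the independent codeword is therefore at most
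\begin{align}
(1-\gamma)\,h\Big(\frac13\Big)+\frac\gamma6\log2+o(1).
\end{align}
Since $\frac13\log(2-3\gamma)\ge\frac13\log\frac32>\frac16\log2$, any one wrong codeword is strictly preferred to the transmitted one with probability tending to one.
\end{proof}

\section{Joint Source Channel Coding}

We use the class-based ensemble of \cite{tauste,mg}. The message $\bs v\in\mcl V^k$ is produced by a memoryless source $P^k$ on a finite alphabet. The set $\mcl V^k$ is divided into classes $\mcl A^{(i)}$, each a union of type classes. The codewords are independent, and $\bs x(\bs v)$ is uniform on $\mcl T^n(Q_i)$ for $\bs v\in\mcl A^{(i)}$, where $\min_xQ_i(x)\ge q$ for every $i$. Substituting $J$ for the empirical mutual information in Csisz\'ar's generalized MMI decoder \cite{csiszar} gives the rule
\begin{align}
\hat{\bs v}=\operatorname*{argmax}_{\bs v}\ \big\{J(\bs x(\bs v),\bs y)-kH(\hat P_{\bs v})\big\}, \label{eq-jscc}
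\end{align}
where the weights $\pi$ in $J$ are formed from the composition of $\bs x(\bs v)$.

\begin{theorem}\label{th-jscc}
For every DMC $W$ with a finite output alphabet, the decoder \eqref{eq-jscc} satisfies
\begin{align}
\bar p_e^{\,\mpi}\le(k+1)^{2|\mcl V|}\,e^{Cn\delta_n}\sum_i\exp\Big(-\sup_{0\le\rho\le1}\big\{nE_0^\mpi(Q_i,\rho)-E_{\mathrm s}^{(i)}(\rho)\big\}\Big),
\end{align}
where $E_{\mathrm s}^{(i)}(\rho)=(1+\rho)\log\sum_{\bs v\in\mcl A^{(i)}}P^k(\bs v)^{\frac1{1+\rho}}$.
\end{theorem}

In view of \eqref{eq-crit}, for fixed $\mcl V$ and bounded $k/n$ this decoder attains the exponent of \cite[Theorem~2]{mg} whenever $\max_i\Delta(Q_i,W)\to0$, however large the output alphabet is.

\begin{proof}
By \eqref{eq-type} and the bound $(k+1)^{|\mcl V|}$ on the number of source types, $\sum_{\bar{\bs v}}e^{-kH(\hat P_{\bar{\bs v}})}\le(k+1)^{|\mcl V|}$. The bound \eqref{eq-moment} holds for each composition $Q_i$. Given $(\bs v,\bs x,\bs y)$, the union bound and Markov's inequality therefore bound the error probability by
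\begin{align}
\min\Big\{1,\ (k+1)^{|\mcl V|}(n+1)^A\,\Gamma_n\,e^{kH(\hat P_{\bs v})-J(\bs x,\bs y)}\Big\}.
\end{align}
Using $\min\{1,z\}\le z^\rho$ and \eqref{eq-chernoff}, we see that for any $\rho\in[0,1]$ class $i$ contributes at most
\begin{align}
(k+1)^{|\mcl V|}\,e^{Cn\delta_n}\,e^{-nE_0^\mpi(Q_i,\rho)}\sum_{\bs v\in\mcl A^{(i)}}P^k(\bs v)\,e^{\rho kH(\hat P_{\bs v})}.
\end{align}
On a type class $\mcl T$, the probability $P^k(\bs v)$ is constant and $e^{kH(\hat P_{\bs v})}\le(k+1)^{|\mcl V|}|\mcl T|$. The last sum is thus at most
\begin{align}
(k+1)^{|\mcl V|}\sum_{\mcl T\subseteq\mcl A^{(i)}}\Big(\sum_{\bs v\in\mcl T}P^k(\bs v)^{\frac1{1+\rho}}\Big)^{1+\rho}\le(k+1)^{|\mcl V|}\,e^{E_{\mathrm s}^{(i)}(\rho)}.
\end{align}
It remains to optimize $\rho$ in each class and to sum over the classes.
\end{proof}

\end{document}
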